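# Spurious Catch on Long Horizons in Structure-Preserving Lotka–Volterra Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the horizon $T$ can be before Autran's positive Lotka–Volterra scheme gives the wrong optimal harvest. We work in one space dimension, with positive diffusivities, strictly positive initial data and no tracking terms. The continuous catch is then at most linear in $T$.

For spatially constant initial data and a large enough effort penalty, the critical horizon is $\tau^{-1/2}$, where $\tau$ is the time step. As $T\to\infty$ and $\tau\to0$, the error in the optimal value under the flux rule tends to zero if $\tau T^2\to0$, and to infinity if $\tau T^2\to\infty$. The relative error tends to zero exactly when $\tau T\to0$.

For a fixed step and $N$ steps, the largest discrete catch has order
$$\exp\sqrt{2N\log(1+\tau m)\log(1+\tau\min\{r,U\})}.$$
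Here $m$ is predator mortality, $r$ is prey growth and $U$ is the largest harvest rate. The upper bound holds for all data considered. The matching lower bound holds if $U\ge r$ or if the data are spatially constant. Both are uniform in the spatial mesh. For small constant data and effort strong enough to suppress the prey, growth of at least $e^{c\sqrt N}$ also occurs in a class of positive rational schemes with no restriction on order. An exponential transfer step restores a linear upper bound.

**Keywords:** optimal harvesting, Patankar scheme, long horizon, Volterra's law of averages, lower bound.

## 1 Introduction

Predators limit the catch of a fishery. Abundant prey make them multiply, and they then consume the surplus. Autran [1] discretizes this problem with a Patankar scheme that preserves positivity and the population balance. He shows that counting the catch with the old state can create local minima, and compares it with a flux rule that records exactly the prey removed. On a fixed horizon, the minima of both rules converge to the continuous minimum. His state bounds grow exponentially in the horizon for the prey and, for general diffusivities, doubly exponentially for the predators. We ask how far this dependence can be improved.

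Consider spatially constant densities $x$ of predators and $y$ of prey. The continuous and discrete predator equations give
$$\int_0^Ty\,dt=mT+\log\frac{x(T)}{x(0)},\qquad 
\sum_{n=1}^N\log(1+\tau y^n)=N\log(1+\tau m)+\log\frac{x^N}{x^0}.$$
The first identity is Volterra's law of averages [14]. It limits the total amount of prey available. The second limits only a sum of logarithms, so a large outbreak counts for too little. An optimizer can starve the predators, release such an outbreak and harvest it. The flux rule records this catch exactly, although the continuous model cannot produce it.

Theorem 4.1 locates the horizon at which this strategy starts to pay. Without tracking, for constant initial data and a large effort penalty, the error in the optimal flux value has order $\tau T^2$ when $\tau^{-1/2}\ll T\ll\tau^{-1}$. In this setting, the convergence of minima and minimizers in [1] extends to $T=o(\tau^{-1/2})$ and fails beyond that scale.

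Theorem 5.1 treats a fixed step. For strictly positive data, it replaces the horizon dependence of the state and quadrature bounds in [1] by $e^{c\sqrt T}$, with an explicit $c$. This is optimal up to a constant factor if $U\ge r$ or if the data are constant. Section 6 shows that higher order alone does not remove the effect.

The proofs combine Volterra's first integral with energy feedback [12] and the logarithmic description of rational predator–prey maps [9, 6]. Section 6.3 discusses these sources.

## 2 Continuous problem

On $Q=(0,1)\times(0,T)$, with homogeneous Neumann conditions, consider
$$\partial_tx-\mu_1\Delta x=x(y-m),\qquad \partial_ty-\mu_2\Delta y=y(r-x-u).$$
The effort satisfies $0\le u\le U$ and may vary in space and time. The cost is
$$j(u)=\frac\lambda2\|u\|^2-\int_Quy,$$
where $\|\cdot\|$ is the $L^2(Q)$ norm. All parameters are positive. Throughout, $x^0,y^0\in H^1(0,1)$ are strictly positive on $[0,1]$.

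This is the problem of [1] with $\gamma_1=\gamma_2=0$ and $\eta>0$. In its notation, $x=\beta v_1$, $y=\alpha v_2$ and $U=qU_{\max}$. We have multiplied the effort by $q$ and the cost by $\alpha/\eta$, so our $\lambda$ stands for $\alpha\lambda/(\eta q^2)$.

For $\sigma>0$, define the *energy*
$$\mathcal E_\sigma(x,y)=x+y-\sigma\log x-m\log y .$$
Its sublevel sets are compact in $(0,\infty)^2$, and its unique minimizer is $(\sigma,m)$. Set
$$\bar u=\frac m\lambda,\qquad g=\frac{m^2}{2\lambda},\qquad G=\int_0^1\mathcal E_r(x^0,y^0)-\mathcal E_r(r,m).$$

**Proposition 2.1 (Linear bound on the catch).** *For $T\ge1$, every admissible control satisfies $\int_Quy\le m\int_Qu+G$. Equivalently,*
$$j(u)\ge-gT-G+\frac\lambda2\|u-\bar u\|^2 .$$

This is a form of Volterra's law. Appendix A includes a proof.

## 3 The positive scheme and its two objectives

Let $h=1/M$ and $\tau=T/N$. Write $L_h$ for the three-point Laplacian on the nodes $0,h,\dots,1$, with reflection at both ends. Write $\langle f\rangle$ for the trapezoidal mean of a nodal vector. Products and logarithms act componentwise. Starting from the nodal initial values, the scheme is
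$$\begin{aligned}
\bigl(I-\tau\mu_2L_h+\tau\operatorname{diag}(x^n+u^n)\bigr)y^{n+1}&=(1+\tau r)y^n,\\
\bigl((1+\tau m)I-\tau\mu_1L_h\bigr)x^{n+1}&=x^n(1+\tau y^{n+1}).
\end{aligned}\tag{1}$$
Discrete controls take values in $[0,U]$. We identify them with their piecewise-constant reconstructions, so $\|u\|^2=\tau\sum_n\langle(u^n)^2\rangle$. For $\zeta\in\{0,1\}$, the catch and cost are
$$\mathcal R_\zeta(u)=\tau\sum_{n=0}^{N-1}\langle u^ny^{n+\zeta}\rangle,\qquad j_\zeta(u)=\frac\lambda2\|u\|^2-\mathcal R_\zeta(u).$$
The *old-state rule* is $\zeta=0$ and the *flux rule* is $\zeta=1$.

We use the following facts from [1, Theorems 2.2, 3.1 and 5.5, and Appendix B].

- The continuous minimum is attained.
- Matrices of the type in (1) have nonnegative inverses. The states are therefore strictly positive, and $\langle x^N+y^N\rangle\le e^{rT}\langle x^0+y^0\rangle$.
- For fixed $T$, the cell averages of an admissible $u$ converge to $u$ in $L^2(Q)$ as $h,\tau\to0$. Their discrete costs converge to $j(u)$.

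Positive constants $c,C$ depend on the parameters and initial data. They never depend on $h$, $T$ or the control. They depend on $\tau$ only in Theorems 5.1 and 6.1 and their proofs.

**Proposition 3.1 (Discrete bound for small $\tau T$).** *If $T\ge1$ and $\tau T\le c$, every discrete control satisfies*
$$\hat y:=\max_{n\le N}\|y^n\|_\infty\le CT$$
*and*
$$j_1(u)\ge-gT-G_h+\frac\lambda2\|u-\bar u\|^2-C\tau T(1+\hat y),$$
*where $G_h=\langle\mathcal E_r(x^0,y^0)\rangle-\mathcal E_r(r,m)$.*

The proof is in Appendix A.

## 4 The critical horizon for convergence

In this section, assume that
$$x^0,y^0\text{ are constant},\qquad \bar u<\min\{r,U\}.\tag{2}$$
The second condition holds for all large $\lambda$. The minima are still taken over controls that vary in space.

**Theorem 4.1 (Error in the optimal value).** *Assume (2). There is $\tau_0>0$ such that the following hold for $\tau\le\tau_0$, $T\ge1$ and every mesh.*

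1. *For $\zeta=0,1$,*
$$\min j-\min j_\zeta\ge c\min\{\tau T^2,T\}-C.$$
2. *If $\tau T\le c$, then*
$$\min j-\min j_1\le C(1+\tau T^2).$$
3. *As $T\to\infty$, $\min j+gT\to-G$. If also $\tau T^2\to0$, then $\min j_1+gT\to-G$, uniformly in $h$.*

**Corollary 4.2 (Convergence on growing horizons).** *Assume (2). Let $T\to\infty$ and $\tau\to0$ along any sequence of meshes. Let $u^*$ and $u_1^*$ be global minimizers of $j$ and $j_1$.*

1. *If $\tau T^2\to0$, then $\min j-\min j_1\to0$ and $\|u_1^*-u^*\|\to0$.*
2. *If $\tau T^2\to\infty$, then $\min j-\min j_1\to\infty$. If in addition $\tau T\to0$, then $\liminf\|u_1^*-u^*\|>0$, and the state of $u_1^*$ eventually satisfies $cT\le\hat y\le CT$.*
3. *The ratio $\min j_1/\min j$ tends to one if and only if $\tau T\to0$.*

Appendix B proves both results. In the continuous problem, the constant effort $\bar u$ gives bounded populations and is within $O(1)$ of optimal. For small $\tau T$, the proof builds an oscillation of height proportional to $T$ and then damps it, at a bounded extra cost. The scheme rewards this excursion with a gain of order $\tau T^2$.

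## 5 What a fixed time step changes

Fix any $\tau>0$ and set
$$S_N=\sqrt{2N\log(1+\tau m)\,\log(1+\tau\min\{r,U\})}.$$
For small $\tau$, this is approximately $\sqrt{2m\min\{r,U\}\,\tau T}$.

**Theorem 5.1 (Exact growth rate).** *For $\zeta=0,1$, each of the quantities*
$$\max_{u,\,n\le N}\|x^n\|_\infty,\quad\max_{u,\,n\le N}\|y^n\|_\infty,\quad\max_u\mathcal R_\zeta(u),\quad-\min_uj_\zeta(u),\quad\max_u|j_1(u)-j_0(u)|$$
*is at most $Ce^{S_N}$. If $U\ge r$, or if the initial data are constant, each is at least $ce^{S_N}$ for all $N\ge N_0$. The constants $c,C,N_0$ may depend on $\tau$, but not on $h$.*

The proof is in Appendix C. Under these hypotheses, the theorem gives the optimal horizon dependence at a fixed step for the state bounds and the quadrature defect in [1, Propositions 3.2 and 5.3]. The discrete optimal profit per unit time tends to infinity for every effort penalty. By Proposition 2.1, the continuous one is at most $g+G/T$.

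When $U\ge r$, the control in the proof holds the prey down for almost the whole horizon and releases one outbreak. When $U<r$, harvesting cannot hold the prey down. The control then uses a sequence of outbreaks at geometrically growing intervals. Each outbreak feeds predators that drive the prey lower than before.

## 6 Extension to other positive schemes

### 6.1 Rational schemes

Fix $\tau$. Consider a one-step method which acts on spatially constant states by
$$x^{n+1}=x^nF_1(x^n,y^n,u^n),\qquad y^{n+1}=y^nF_2(x^n,y^n,u^n).$$
For $u\in\{0,U\}$, assume the following.

- **(H1)** Each $F_i(\cdot,\cdot,u)$ is a quotient of polynomials that are positive on $[0,\infty)^2$.
- **(H2)** The factor $F_2(0,y,u)=R(u)$ is independent of $y$. Moreover, $R(U)<1<R(0)$ and $F_1(0,0,u)<1$.

Condition (H2) says that the method is linear without predators and has the signs of growth that the model has when $U>r$.

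**Theorem 6.1 (A lower bound independent of order).** *Assume (H1) and (H2). Take a positive initial state that tends to zero under constant effort $U$, as every small enough state does. For all large $N$, some control with values in $\{0,U\}$ has a step $n<N$ with*
$$u^n=U,\qquad x^n,x^{n+1}\le1,\qquad\min\{y^{n+1},\,y^n-y^{n+1}\}\ge e^{c\sqrt N}.$$

See Appendix D. The catch in this step is superpolynomial whether it is counted by the old state, the new state or the loss of prey.

For $U>r$, scheme (1) satisfies both hypotheses. Denote its factors by $f_1,f_2$. The second-order modified Patankar method of [4], with explicit prey growth, has
$$F_2=\frac{2+\tau r(1+f_2)}{2+\tau[(x+u)/f_2+xf_1+u]},\qquad 
F_1=\frac{2+\tau y(1+f_1f_2)F_2/f_2}{2+\tau m(1+1/f_1)},$$
and satisfies them too.

### 6.2 An exponential transfer

Positivity and exact harvest accounting are compatible with a linear bound. First solve
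$$\bigl(I-\tau\mu_2L_h+\tau\operatorname{diag}u^n\bigr)\tilde y^n=(1+\tau r)y^n,\qquad\bigl((1+\tau m)I-\tau\mu_1L_h\bigr)\tilde x^n=x^n.$$
Then integrate $\dot x=xy=-\dot y$ exactly for time $\tau$ at each node. With $z=\tilde x^n+\tilde y^n$, this gives
$$x^{n+1}=\frac{z\tilde x^n}{\tilde x^n+\tilde y^ne^{-\tau z}},\qquad y^{n+1}=z-x^{n+1}.$$

**Proposition 6.2 (Linear bound on every horizon).** *This scheme is positive and satisfies*
$$\langle x^{n+1}+y^{n+1}\rangle-\langle x^n+y^n\rangle=\tau\langle ry^n-m\tilde x^n-u^n\tilde y^n\rangle .$$
*For $\tau\le1$ and every horizon, mesh and control,*
$$\tau\sum_{n<N}\langle u^n\tilde y^n\rangle\le m\tau\sum_{n<N}\langle u^n\rangle+C(1+\tau T).$$

Appendix D proves this one-sided bound.

### 6.3 Relation to existing work

The closest work is [1], whose convergence and quadrature estimates are for a fixed horizon. General error analyses for optimal values use Gronwall factors that are exponential in the horizon, as in [2]. Harzer, De Schutter and Diehl [8] show that an optimizer can exploit integration error and propose to penalize it. We know of no earlier sharp horizon or growth law for discretized predator–prey harvesting.

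Proposition 2.1 is a dissipation inequality in the sense of turnpike theory [5]. Ibañez [11] studies turnpikes for Lotka–Volterra control. Gugat et al. [7] show that a discretized multi-agent problem inherits the turnpike property uniformly in the step. Here the dissipation inequality fails on long horizons for every step.

Positive rational Lotka–Volterra maps and their piecewise linear limits in logarithmic variables appear in [9, 6]. Preservation of symplectic structure by related schemes is discussed in [10]. The use of an invariant volume to prove reachability goes back to Lobry [13], and the feedback in Appendix B follows the idea of Jurdjevic and Quinn [12]. The exponential transfer is a standard splitting device.

## 7 Conclusion

Exact accounting of the removed prey does not control how much prey the scheme produces. Without tracking and under (2), the optimal flux value is asymptotically correct for $T\ll\tau^{-1/2}$, and correct to leading order exactly for $T\ll\tau^{-1}$. At a fixed step, the largest catch has order $e^{S_N}$ if $U\ge r$ or if the data are constant. We have not treated costs with tracking terms, which penalize outbreaks. The lower bound in Theorem 5.1 remains open for nonconstant data with $U<r$.

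## Appendix A. Estimates on the spatial grid

### A.1 Resolvent bounds

**Lemma A.1.** *Let $k,\nu>0$, let $V\ge0$ and $f>0$ be nodal vectors, and set $z=(kI-\nu L_h+\operatorname{diag}V)^{-1}f$.*

1. *$\langle\log z\rangle\ge\langle\log f\rangle-\log(k+\langle V\rangle)$.*
2. *If $V=0$, then $\max z\le e^{k/\nu}\min z$.*
3. *If $l$ is an integer with $l\tau\ge1$, then $\|(I-\tau\mu_2L_h)^{-l}f\|_\infty\le C\langle f\rangle$.*

*Proof.* Summation by parts gives
$$\langle L_hz/z\rangle=h^{-1}\sum_j\frac{(z_{j+1}-z_j)^2}{z_jz_{j+1}}\ge0.$$
Thus $\langle f/z\rangle\le k+\langle V\rangle$, and Jensen's inequality gives part 1.

For part 2, we have $L_hz\le(k/\nu)z$. Sum this inequality to the right of a minimum index $i$:
$$z_{j+1}-z_j\le\frac k\nu h^2\sum_{l=i}^jz_l\le\frac k\nu h\max_{i\le l\le j}z_l .$$
The running maximum grows by a factor at most $1+kh/\nu$ per node. The same holds to the left.

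For part 3, the orthonormal cosine eigenvectors of $-L_h$ are bounded by $\sqrt2$. Their eigenvalues are $4h^{-2}\sin^2(i\pi h/2)\ge4i^2$, for $0\le i\le M$. Bernoulli's inequality gives the claim with $C=2\sum_{i\ge0}(1+4\mu_2i^2)^{-1}$. ∎

### A.2 Proof of Propositions 3.1 and 2.1

Lemma A.1(1) gives
$$\begin{aligned}
\langle\log x^{n+1}-\log x^n\rangle&\ge\langle\log(1+\tau y^{n+1})\rangle-\log(1+\tau m),\\
\langle\log y^{n+1}-\log y^n\rangle&\ge\log(1+\tau r)-\tau\langle x^n+u^n\rangle .
\end{aligned}\tag{3}$$
Set $W=\tau\sum_{n=1}^N\langle y^n\rangle$. Sum the first inequality, and use $t\le(1+t)\log(1+t)$ and $\langle x^N\rangle\le Ce^{rT}$. This gives $W\le C(1+\tau\hat y)T$.

The prey equation gives
$$y^{n+1}\le(1+\tau r)(I-\tau\mu_2L_h)^{-1}y^n,\qquad\langle y^{n+1}-y^n\rangle\le\tau r\langle y^n\rangle.\tag{4}$$
Apply Lemma A.1(3) with $l=\lceil1/\tau\rceil$, and use the maximum principle for $n<l$. Then
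$$\hat y\le C\bigl(1+\max_n\langle y^n\rangle\bigr)\le C(1+W)\le C(1+\tau\hat y)T.\tag{5}$$
For small $\tau T$, we obtain $\hat y\le CT$ and $W\le CT$.

Define
$$Z_n=\langle(1+\tau m)x^n+(1+\tau r)y^n\rangle,\qquad E_n^\sigma=Z_n-\langle\sigma\log x^n+m\log y^n\rangle .$$
Taking means in (1) gives
$$Z_{n+1}-Z_n=\tau\langle(r-u^n)y^{n+1}-mx^n\rangle.\tag{6}$$
Combine (3), (6) and $t-t^2/2\le\log(1+t)\le t$. For $0<\sigma\le r$,
$$E_{n+1}^\sigma-E_n^\sigma\le\tau\langle(r-\sigma-u^n)(y^{n+1}-m)\rangle+C\tau^2\bigl(1+\langle(y^{n+1})^2\rangle\bigr).\tag{7}$$
The last terms sum to at most $C\tau(T+\hat yW)$. Take $\sigma=r$, and use $E_0^r-E_N^r\le G_h+C\tau$ and
$$\tfrac\lambda2u^2-mu=\tfrac\lambda2(u-\bar u)^2-g.$$
This proves Proposition 3.1. Apply it to the cell averages of a continuous control and let $h,\tau\to0$ at fixed $T$. This proves Proposition 2.1. ∎

## Appendix B. Proofs for the critical horizon

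### B.1 Energy identities

Assume (2). Sections B.1–B.4 construct spatially constant controls, and we write $x_n,y_n,u_n$ for the scalar values. Set
$$s=r-\bar u,\qquad\epsilon=\tfrac12\min\{\bar u,U-\bar u,s\}.$$
All these controls satisfy $|u_n-\bar u|\le\epsilon$. We take $\tau\max\{m,r,U\}\le1$. If $\tau x_n,\tau y_n\le1$, each density then changes by a factor in $[1/3,3]$ at step $n$.

Let $\phi(t)=t-\log(1+t)$. Equation (6) and the scalar scheme give
$$E_{n+1}^\sigma-E_n^\sigma=\tau(r-\sigma-u_n)(y_{n+1}-m)+\rho_n^\sigma,\tag{8}$$
where
$$\rho_n^\sigma=\sigma[\phi(\tau y_{n+1})-\phi(\tau m)]-m[\phi(\tau x_n+\tau u_n)-\phi(\tau r)].$$
In particular, $|\rho_n^\sigma|\le C\tau^2(1+x_n^2+y_{n+1}^2)$. Summing (8) with $\sigma=r$ gives
$$j_1(u)=-gT+\frac\lambda2\|u-\bar u\|^2+E_N^r-E_0^r-\sum_{n<N}\rho_n^r.\tag{9}$$
In continuous time, $\dot{\mathcal E}_\sigma=(r-\sigma-u)(y-m)$. Hence (9) holds for $j$ with $\mathcal E_r$ in place of $E^r$ and no remainder.

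While $\tau x_n,\tau y_n\le1$, summing the logarithms of the two update factors gives
$$\tau\sum_{k\le n<l}(x_n+y_{n+1})\le C\Bigl[(l-k)\tau+\Bigl|\log\frac{x_l}{x_k}\Bigr|+\Bigl|\log\frac{y_l}{y_k}\Bigr|\Bigr].\tag{10}$$

### B.2 Raising and lowering the energy

**Lemma B.1.** *There are $H_0$ large and $c_0$ small with the following property. Suppose that $H_0\le H\le H_*\le c_0/\tau$ and that the current energy is $E^s=H$. One block of controls leads to $E^s\in[2H,2H+1]$, and another leads to $E^s\in[H/2-1,H/2]$. Each lasts a time at most $C\sqrt{HH_*}$, keeps $x_n,y_n\le CH$, and satisfies*
$$\tau\sum(u_n-\bar u)^2\le C\sqrt{H/H_*},\qquad\tau\sum y_{n+1}^2\ge cH^2 .$$

*Proof.* Put $\epsilon_H=\epsilon\sqrt{H/H_*}$. Call a step *active* if $y_n\ge e^{-r}H/5$. At active steps use $u_n=\bar u-\epsilon_H$ to raise the energy, or $u_n=\bar u+\epsilon_H$ to lower it. At other steps use $\bar u$. Stop when $E^s$ leaves $(H/2,2H)$.

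Throughout the block, $x_n$, $y_n$, $|\log x_n|$ and $|\log y_n|$ are at most $CH$. For small $c_0$, this gives $\tau x_n,\tau y_n\le1$ and $|E^s_{n+1}-E^s_n|\le1$.

We first show that $y_n\ge H/5$ occurs in every time interval of length $CH$ within the block. If $x_n<s/4$, then $\log y$ increases by at least $c\tau$. If $x_n>r+1$, it decreases by at least $c\tau$. Neither condition can persist longer than $CH$, and $x$ cannot jump across $[s/4,r+1]$. So within time $CH$, some $x_n$ lies in this interval. At such an index, $E_n^s>H/2$ forces
$$y_n\ge H/5\qquad\text{or}\qquad y_n\le e^{-cH}.$$
In the second case, $y$ stays below $m/2$ for a time at least $cH$. For large $H_0$, this brings $x$ below $s/4$. Within a further time $CH$, $x$ reenters the interval from below. At that index $x_n>x_{n-1}$, so $y_n>m$ and the first alternative holds.

Since $y_{n+1}\le e^{\tau r}y_n$, all steps in the unit of time before such an index are active. Thus every interval of length $CH$ in the block contains active time at least one.

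Let $t_a$ be the accumulated active time. For $\sigma=s$, the first terms on the right of (8) have the intended sign. Their sum has magnitude between $c\epsilon_HHt_a$ and $C\epsilon_HHt_a$. It would exceed $3H$ by time $C_1H/\epsilon_H$ if $C_1$ is large. Up to that time, (10) gives
$$\sum|\rho_n^s|\le C\tau H\,(C_1H/\epsilon_H+H)\le C\tau H_*H\le H/4$$
for small $c_0$. The block therefore ends before that time, on the intended side. At its end, $H/4\le C\epsilon_HHt_a$ and $c\epsilon_HHt_a\le2H$. Hence $t_a$ has order $1/\epsilon_H$, which gives both sums. ∎

### B.3 Proof of Theorem 4.1(1)

*Initial phase.* Enlarge $H_0$ so that it exceeds $\mathcal E_s(x^0,y^0)$. In continuous time, first move the state off $(s,m)$ by a short pulse if necessary. Then use $u=\bar u-\epsilon\tanh(y-m)$, which makes $\mathcal E_s$ nondecreasing. If $\mathcal E_s$ stayed bounded, LaSalle's principle would give convergence to the only invariant subset of $\{y=m\}$, namely $\{(s,m)\}$. This is impossible, since that point minimizes $\mathcal E_s$. So $\mathcal E_s=H_0+1$ at some time $T_0$.

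The scalar scheme is a consistent one-step method and converges on bounded intervals. For small $\tau$, sampling this control therefore gives $E^s\in[H_0,3H_0)$ by time $T_0$.

*Excursions.* Let $9H_0\le H_*\le c_0/\tau$. Use raising blocks until $E^s\ge H_*/3$, then lowering blocks until $E^s<3H_0$. The energy ends in $[H_0,3H_0)$. The starting levels of the blocks change geometrically. By Lemma B.1, this *excursion* lasts at most $C_2H_*$ and satisfies
$$\tau\sum(u_n-\bar u)^2\le C,\qquad\tau\sum y_{n+1}^2\ge cH_*^2 .$$

Choose
$$H_*=\min\{c_0/\tau,\;T/(4C_2)\},$$
and suppose first that $\tau H_*^2\ge C_3$, with $C_3$ large. Then $H_*\ge9H_0$ and $T\ge2T_0$. After the initial phase, start an excursion whenever time at least $C_2H_*$ remains. Their number $k$ satisfies $k\ge T/(4C_2H_*)\ge1$.

Finish with effort $\bar u$. In this last phase, (8) changes $E^s$ by at most $C\tau H_*\le1$, after decreasing $c_0$. The final state thus lies in a fixed compact subset of $(0,\infty)^2$.

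*The gain.* By (10) and the identity $\tau x_ny_{n+1}=(1+\tau m)x_{n+1}-x_n$,
$$\tau\sum_{n<N}(x_n+y_{n+1}+x_ny_{n+1})\le CT.\tag{11}$$
The remainder $\rho_n^r$ has a positive prey term and a negative predator term. To compare them, multiply (6) by
$$Z_n+Z_{n+1}=(2+\tau m+2\tau y_{n+1})x_n+(2+\tau r+\tau u_n)y_{n+1}.$$
Since $\bar u/2\le u_n<r$,
$$Z_{n+1}^2-Z_n^2\le2\tau\bigl[(1+\tau r)(r-\bar u/2)y_{n+1}^2-mx_n^2+Cx_ny_{n+1}\bigr].$$
Summing and using (11) gives
$$m\tau\sum x_n^2\le(1+\tau r)(r-\bar u/2)\,\tau\sum y_{n+1}^2+CT .$$
Now use $t^2/2-t^3/3\le\phi(t)\le t^2/2$ and $\tau y_{n+1}\le Cc_0$. For small $c_0$ and $\tau$,
$$\sum\rho_n^r\ge\frac{\tau^2}2\bigl[r(1-Cc_0)-(1+\tau r)(r-\bar u/2)\bigr]\sum y_{n+1}^2-C\tau T\ge c\tau kH_*^2-C\tau T .$$
The prey equation and (11) also give
$$|j_1(u)-j_0(u)|\le U\tau\sum|y_{n+1}-y_n|\le C\tau T.$$
By (9), for large $C_3$,
$$j_\zeta(u)\le-gT+Ck+C\tau T-c\tau kH_*^2\le-gT-c\tau TH_* .$$

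Suppose instead that $\tau H_*^2<C_3$, and take $\tau_0<c_0^2/C_3$. Then $H_*=T/(4C_2)$ and $\tau T^2\le C$. Under constant effort $\bar u$, (8) keeps the energy bounded, and (9) gives $j_\zeta(\bar u)\le-gT+C$.

In both cases,
$$\min j_\zeta\le-gT-c\min\{\tau T^2,T\}+C.\tag{12}$$
Proposition 2.1 completes the proof. ∎

### B.4 Proof of Theorem 4.1(2) and (3)

Under constant effort $\bar u$, the continuous energy $\mathcal E_s$ is conserved. The continuous form of (9) gives $\min j\le-gT+C$. Together with Proposition 3.1, this proves part 2.

For part 3, Propositions 2.1 and 3.1 give the lower bounds. For the upper bounds, fix $\delta>0$ and use the feedback $u=\bar u+k(y-m)$ with $k>0$ small. Then $\dot{\mathcal E}_s=-k(y-m)^2$. The state stays in a compact set independent of $k$, and it tends to $(s,m)$ by LaSalle's principle. The control is admissible for small $k$, and $\int_0^\infty(u-\bar u)^2\le Ck$.

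In deviations from $(s,m,\bar u)$, the linearized system is $\dot x=sy$, $\dot y=-m(x+u)$. It is controllable. By the inverse function theorem, small continuous corrections of the control join $(s,m)$ to any nearby state, in either direction, in unit time. We can thus steer $(x^0,y^0)$ exactly to $(s,m)$ in finite time with $\int(u-\bar u)^2\le\delta$. The same argument backward in time, with the opposite feedback, steers $(s,m)$ to $(r,m)$ with $\int(u-\bar u)^2\le\delta$.

For large $T$, place these two controls at the start and the end, and use $\bar u$ between them. The continuous cost is at most $-gT-G+\lambda\delta$.

In the scheme, sample the same two controls. The first ends within $o(1)$ of $(s,m)$. In the middle phase, (8) changes $E^s$ by $O(\tau T)=o(1)$, so the state stays within $o(1)$ of $(s,m)$. The last phase therefore ends within $o(1)$ of $(r,m)$. Since $\sum\rho_n^r=O(\tau T)$, (9) gives
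$$\min j_1\le-gT-G+\lambda\delta+o(1).$$
Let $\delta\to0$. ∎

### B.5 Proof of Corollary 4.2

The statements about values follow from Theorem 4.1. Its third part and Proposition 2.1 give $\|u^*-\bar u\|\to0$. If $\tau T^2\to0$, Proposition 3.1 likewise gives $\|u_1^*-\bar u\|\to0$.

Suppose that $\tau T^2\to\infty$ and $\tau T\to0$. Comparing (12) with Proposition 3.1 gives $cT\le\hat y\le CT$ at $u_1^*$. Moreover, $\tau\sum\langle(y^{n+1})^2\rangle\le\hat yW\le CT^2$. Use (5), then (7) with $\sigma=s$ and Cauchy–Schwarz:
$$cT\le\hat y\le C+C\max_nE_n^s\le C+CT\|u_1^*-\bar u\|+C\tau T^2 .$$
Division by $T$ gives $\liminf\|u_1^*-\bar u\|>0$. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 Reduction to the means

Put
$$A=e^a=1+\tau r,\qquad B=e^b=1+\tau m,\qquad X_n=e^{p_n}=\tau\langle x^n\rangle,\qquad Y_n=e^{q_n}=\tau\langle y^n\rangle.$$
Taking means in (1) gives the exact recursion
$$Y_{n+1}=\frac{AY_n}{1+\omega_n+\xi_nX_n},\qquad X_{n+1}=\frac{X_n(1+\xi_nY_{n+1})}B,\tag{13}$$
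where
$$\omega_n=\frac{\tau\langle u^ny^{n+1}\rangle}{\langle y^{n+1}\rangle}\in[0,\tau U],\qquad\xi_n=\frac{\langle x^ny^{n+1}\rangle}{\langle x^n\rangle\langle y^{n+1}\rangle}.$$
Lemma A.1(2) and the positivity of $x^0$ give $\max x^n\le K\min x^n$, with $K$ independent of $n$, $h$ and $u$. Hence $K^{-1}\le\xi_n\le K$ and $\|x^n\|_\infty\le CX_n$. The same lemma and (4) give $\|y^{n+1}\|_\infty\le CY_n$. It therefore suffices to study (13).

We have $q_{n+1}\le q_n+a$, $p_{n+1}\ge p_n-b$ and $BX_{n+1}\le X_n+AY_n$. The last inequality gives
$$X_n\le\max\Bigl\{X_0,\ \frac A{B-1}\max_{i<n}Y_i\Bigr\}.\tag{14}$$

Set $U_1=U$ if $U<r$, and $U_1=r/2$ otherwise. Define $a'>0$, $\theta\in(0,1)$ and $\delta>0$ by
$$a'=a-\log(1+\tau U_1),\qquad\theta^2=a'/a,\qquad\log(1+K\delta)=\tfrac12\min\{a',b\}.$$
For efforts at most $U_1$, (13) gives
$$\begin{aligned}
X_n\le\delta&\ \Longrightarrow\ Y_{n+1}\ge e^{a'/2}Y_n,\\
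Y_{n+1}\le\delta&\ \Longrightarrow\ X_{n+1}\le e^{-b/2}X_n,\\
X_n>\delta&\ \Longrightarrow\ X_{n+1}\ge cY_n\ \text{ and }\ Y_{n+2}\le C.
\end{aligned}\tag{15}$$
For the last line, use $BX_{n+1}\ge\xi_nX_nY_{n+1}$ and $Y_{n+2}\le KA^2Y_n/X_{n+1}$.

**Lemma C.1.** *Let the effort be at most $U_1$.*

1. *If $X_n\le\delta$ for $k\le n<l$, then $q_l-q_k=\sum_{k\le n<l}[a-\log(1+\omega_n)]+O(1)$.*
2. *If $Y_n\le\delta$ for $k<n\le l$, then $p_l-p_k=-b(l-k)+O(1)$.*

*Proof.* It suffices to bound $\sum X_n$ in part 1 and $\sum Y_n$ in part 2.

In part 1, $Y$ increases geometrically, so the interval splits into three consecutive pieces. In the first, $Y_{n+1}\le\delta$ and $X$ decreases geometrically. The second has bounded length. In the third, $Y_{n+1}\ge2BK$ and $X$ at least doubles at each step. Since $X_n\le\delta$, each piece has a bounded sum.

In part 2, $X$ decreases geometrically. While $X_n\ge2AK$, each step at least halves $Y$. After boundedly many further steps, $X_n\le\delta$ and $Y$ increases geometrically. Again the three sums are bounded. ∎

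We also use the elementary estimate
$$\sum_{0\le i<l}\log(1+e^{S-bi})=\frac{S^2}{2b}+O(S)\qquad(S\ge1,\ l\ge S/b).\tag{16}$$
It remains true if each exponent changes by $O(1)$.

### C.2 Upper bound on the states

Fix a control, and let $t(S)$ be the first index with $q_n\ge S$. Take $S$ large and suppose that $n=t(S)$ is finite. Since $Y_n>Y_{n-1}$, we have $X_{n-1}<AK$. Also $q_{n-i}\ge S-ai$. Put $l=n-\lfloor(S-|q_0|)/a\rfloor\ge0$. Then
$$\sum_{l<i<n}\log(1+\xi_{i-1}Y_i)\ge\frac{S^2}{2a}-CS,\qquad\text{so}\qquad p_l\le-\frac{S^2}{2a}+CS.\tag{17}$$
Let $k$ be the least index such that $X_i\le\delta$ for $k\le i\le l$. Then $p_k\ge-C$. Since $p$ falls by at most $b$ per step,
$$t(S)-k\ge l-k\ge\frac{S^2}{2ab}-CS.\tag{18}$$
If $U\ge r$, then $S_N^2=2abN$. Thus $t(S)\le N$ implies $S\le S_N+C$.

Now let $U<r$. Lemma C.1(1), (18) and $q_l<S$ give
$$q_k\le-\frac{\theta^2S^2}{2b}+CS.\tag{19}$$
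Let $k'\ge0$ be the least index such that $Y_i\le\delta$ for $k'<i\le k$. Then $q_{k'}\ge-C$. Put $P=\max\{p_{k'},1\}$. Lemma C.1(2) and (16) give
$$q_k\ge q_{k'}-\sum_{k'\le i<k}\log(1+KX_i)\ge-\frac{P^2}{2b}-CP .$$
Comparison with (19) yields $P\ge\theta S-C$. By (14), some $i<k'$ has $q_i\ge\theta S-C_1$. Hence (18) gives
$$t(S)\ge t(\theta S-C_1)+\frac{S^2}{2ab}-CS .$$
Iterate until the argument is bounded. The $i$th argument is $\theta^iS+O(1)$, so
$$t(S)\ge\frac{S^2}{2ab(1-\theta^2)}-CS=\frac{S^2}{2b\log(1+\tau U)}-CS .$$
Again $t(S)\le N$ implies $S\le S_N+C$. By (14), in both cases
$$p_n,q_n\le\bar S:=S_N+C\qquad(n\le N).$$

### C.3 Upper bound on the catch

Since $0\le\mathcal R_\zeta\le U\sum_{n\le N}Y_n$, the remaining upper bounds follow from $\sum_{n\le N}Y_n\le Ce^{\bar S}$. We may take $N$ large. Indices with $q_n<\bar S/2$ contribute at most $(N+1)e^{\bar S/2}\le Ce^{\bar S}$. For the others, we use
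$$\sum_{n=1}^N\log(1+\xi_{n-1}Y_n)=bN+p_N-p_0\le bN+C\bar S.\tag{20}$$

Let $U\ge r$ and $\bar S/2\le S\le\bar S$. Suppose that $\nu>0$ indices have $q_n\ge S$. Each contributes at least $S-C$ to (20). By (17), the indices before $t(S)$ contribute at least $S^2/(2a)-CS$. Since $bN\le\bar S^2/(2a)$, we get $\nu\le C(1+\bar S-S)$. Summing over unit ranges of $q_n$ proves the bound.

Let $U<r$, and consider a maximal run of indices with $q_n\ge\bar S/2$. By (15), $X_n\le\delta$ except possibly at its last two indices. So $Y$ increases geometrically before those indices, and the run contributes at most $Ce^{\bar S}$.

A run ends before $N$ only if $Y$ decreases. By (15), $Y$ then falls below $C$ within two steps. Every run is therefore preceded by its own ascent from a bounded level. As in (17), this ascent contributes at least $c\bar S^2$ to (20). Since $N\le C\bar S^2$, the number of runs is bounded.

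### C.4 One outbreak

All controls in the rest of this appendix are spatially constant.

If $U\ge r$, first consider the constant effort $r$. Equation (13) shows that $BX_n+AY_n$ then decreases by $(B-1)X_n$ at step $n$. Hence
$$\sum_nX_n\le C,\qquad|q_n|\le C.\tag{21}$$
Fix $L$ such that $[\delta,A\delta]\subset[e^{-L},e^L]$. If $U\ge r$, also require $|q_n|\le L$ in (21). A state has *depth* $d>0$ if $|q|\le L$ and $p=-d^2$.

**Lemma C.2.** *Start from a state of sufficiently large depth $d$, and put $S=\sqrt{2a}\,d$.*

1. *Zero effort leads in $O(d)$ steps to a state with $X\le\delta$ and $q=S+O(1)$. Two steps later, $p=S+O(1)$.*
2. *For each $d'\in[d,d/\theta]$, efforts in $[0,U_1]$ lead to depth $d'+O(1)$ in $d'^2/b+O(d)$ steps. The trajectory passes through a state with $p=O(1)$ and $q=-ad^2/b+O(d)$.*

*Proof.* Count steps from zero, and use zero effort. By (15), there is a first index $n$ with $X_n>\delta$. For $i\le n$, Lemma C.1(1) and (13) give
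$$q_i=ai+O(1),\qquad p_i=-d^2+\tfrac12ai^2+O(i+1).$$
Since $p_{n-1}\le\log\delta<p_n$, we have $an=S+O(1)$. Continue with zero effort for three steps. By (14), (15) and $p_{i+1}\ge p_i-b$, we have $p_{n+i}=S+O(1)$ for $i=1,2,3$. Part 1 holds at index $n-1$. Since $Y_{n+2}\le C$, (13) also gives
$$-CS\le q_{n+3}\le-S+C.$$

Restart the count at $n+3$. Choose the constant effort for which
$$a-\log(1+\omega)=\gamma:=ad^2/d'^2\in[a',a].$$
Let $k$ be the first index with $Y_k>\delta$. Lemma C.1(2) gives $p_i=S-bi+O(1)$ for $i<k$. Hence, for $l\le k$,
$$q_l=q_0+\gamma l-\sum_{i<l}\log\bigl(1+e^{S-bi+O(1)}\bigr).$$
Put $J=\lceil S/b\rceil$. For $l\le J$, all but boundedly many summands exceed $\gamma$. Thus $q_l\le-S+C$, and so $k>J$. For $J\le l\le k$, (16) gives
$$q_l=\gamma l-ad^2/b+O(d).$$
It follows that $k=d'^2/b+O(d)$, $\delta<Y_k\le A\delta$ and $p_k=-d'^2+O(d)$. The intermediate state occurs at index $J$. ∎

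### C.5 Reaching a large depth

We claim that for every $D$, some depth $d_*\ge D$ can be reached. Both $d_*$ and the number of steps are bounded independently of $h$. If $U\ge r$, this follows from (21) and $p_n\ge p_0-bn$.

Let $U<r$ and let the data be constant, so that $\xi_n=1$. Suppose that $q$ is bounded below on the reachable set. Then (19) bounds $q$ above, and (14) bounds $p$ above. Lemma C.1(1) bounds the length of every interval on which $X\le\delta$, so $p$ is bounded below as well. The closure $\mathcal K$ of the reachable set in the $(p,q)$ plane is therefore compact.

The step $\Phi_\omega$ consists of the shear
$$q\mapsto q+a-\log(1+\omega+e^p)$$
followed by the shear
$$p\mapsto p+\log(1+e^q)-b.$$
It is an area-preserving diffeomorphism.

The map $(\omega_0,\omega_1)\mapsto(p_2,q_2)$ is continuous and injective. Indeed, undoing the last shear gives $p_1$, which determines $\omega_0$, and then $q_2$ determines $\omega_1$. By invariance of domain, $\mathcal K$ has positive area.

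Since $\Phi_\omega(\mathcal K)\subset\mathcal K$, these two sets agree up to a null set. Hence $\mathcal K$ is invariant, up to a null set, under
$$\Phi_0^{-1}\Phi_{\tau U}(p,q)=\Bigl(p,\ q-\log\frac{1+\tau U+e^p}{1+e^p}\Bigr).$$
A high iterate of this map moves $\mathcal K$ off itself, which is a contradiction.

We can thus reach $q\le-\Lambda$ for any $\Lambda$. From there, use zero effort until $Y>\delta$, which eventually happens by (15). Before that step, $p$ falls by at least $b/2$ per step. The prey cannot increase until $X<AK$, and then need at least $(\Lambda-C)/a$ more steps. The resulting state has $|q|\le L$ and $p\le C-b\Lambda/(2a)$. This proves the claim.

### C.6 Lower bounds for every large horizon

Let $C_0$ bound the depth error in Lemma C.2(2). By Section C.5, we can reach a depth $d_*\ge2C_0/(1-\theta)$ such that the lemma applies to all depths at least $d_*-C_0$.

For a large target $d$, define
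$$d_0=d,\qquad d_{i+1}=\theta d_i+C_0 .$$
Let $J$ be the first index with $d_J\le d_*/\theta$. Then $d_J>d_*$, so the lemma lets us aim at $d_J$. Continue by aiming at $d_{J-1},\dots,d_0$. Each target is allowed, because a depth $\tilde d$ within $C_0$ of $d_{i+1}$ satisfies
$$\theta d_i\le\tilde d\le\theta d_i+2C_0\le d_i.$$
Since $d_i=\theta^id+O(1)$, we reach depth $d+O(1)$ in at most
$$\frac{d^2}{b(1-\theta^2)}+Cd\tag{22}$$
steps.

If $U<r$, then $S_N^2=2ab(1-\theta^2)N$. Choose $\sqrt{2a}\,d=S_N-C_2$ with $C_2$ large. By (22) and Lemma C.2(1), some index $n\le N-2$ has
$$X_n\le\delta,\qquad Y_n\ge ce^{S_N}.\tag{23}$$

If $U\ge r$, use (22) with $d=N^{1/4}$ and then Lemma C.2(2). In $O(\sqrt N)$ steps, this gives
$$p=O(1),\qquad-C\sqrt N\le q\le-c\sqrt N.$$
Apply effort $r$ for $k$ steps, where $N/2\le k\le N$. During this phase $Y$ does not increase, and $NY\le1$. So $X$ decays geometrically, $p$ ends at $-bk+O(1)$, and $q$ changes by $O(1)$.

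Zero effort now leads in $O(\sqrt N)$ steps to a depth $d$ with $d^2=bk+O(\sqrt N)$. Lemma C.2(1) gives $q=\sqrt{2abk}+O(1)$ and $X\le\delta$ after $O(\sqrt N)$ more steps. Taking $k=N-\lceil C_2\sqrt N\rceil$ with $C_2$ large gives (23) again.

Equation (23) and Lemma C.2(1) give both lower bounds on the states. For the other quantities, use zero effort after step $n$, and compare the choices $u^n=0$ and $u^n=U_1$. The second choice adds $U_1Y_{n+\zeta}\ge ce^{S_N}$ to $\mathcal R_\zeta$. The effort cost is $O(N)$, so $-\min j_\zeta\ge ce^{S_N}$ for large $N$.

By (15), the second choice also adds $U_1(Y_{n+1}-Y_n)\ge ce^{S_N}$ to $\mathcal R_1-\mathcal R_0$. One of the two controls therefore has $|j_1-j_0|\ge ce^{S_N}/2$. ∎

## Appendix D. Proofs for other schemes

### D.1 Proof of Theorem 6.1

A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth [3, Proposition 2.6.2]. By (H1), there are $\Lambda$ and $\ell$ such that, for both efforts,
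$$F_1+|\partial_xF_2|\le\Lambda(1+y)^\ell\qquad(0\le x\le1,\ y\ge0).$$
By (H2), there are $\delta,\vartheta\in(0,1)$ and $K>1$ such that, on $[0,\delta]^2$,
$$F_1\le\vartheta,\qquad K^{-1}\le F_2(\cdot,\cdot,U)\le\vartheta,\qquad1\le F_2(\cdot,\cdot,0)\le K .$$
In particular, states in this square tend to zero under effort $U$.

Apply $U$ until the state enters the square. Then use $U$ if $y>\delta/K$, and zero otherwise. The state remains in the square, $y$ stays bounded away from zero, and $x$ decays geometrically. At index $\lfloor N/2\rfloor$, we have $x\le e^{-c_1N}$ and $c\le y\le\delta$.

Now use zero effort for $k=\lfloor c_2\sqrt N\rfloor$ steps, followed by one step with effort $U$. We claim that $|F_2-R(u)|\le1/N$ at all these steps. Suppose that this holds, with $x\le1$, at the first $i$ of them. After those steps,
$$y\le e^{C(i+1)},\qquad x\le e^{-c_1N+C(i+1)^2}\le e^{-c_1N/2}$$
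for small $c_2$ and large $N$. Hence $|F_2-R(u)|\le\Lambda x(1+y)^\ell\le1/N$, which closes the induction.

Before the last step, $y\ge cR(0)^k$. That step multiplies $y$ by $R(U)+O(1/N)$, where $0<R(U)<1$. This proves the theorem. ∎

### D.2 Proof of Proposition 6.2

Both stages preserve positivity, and the transfer preserves $x+y$. Taking means gives the balance.

During the transfer, $x$ increases and $y$ decreases. Thus
$$\log(x^{n+1}/\tilde x^n)\ge\tau y^{n+1},\qquad\log(y^{n+1}/\tilde y^n)\ge-\tau x^{n+1}.$$
With Lemma A.1(1), this gives
$$\begin{aligned}
\langle\log x^{n+1}-\log x^n\rangle&\ge\tau\langle y^{n+1}\rangle-\log(1+\tau m),\\
\langle\log y^{n+1}-\log y^n\rangle&\ge\log(1+\tau r)-\tau\langle u^n+x^{n+1}\rangle .
\end{aligned}$$
Put $\tilde m=m/(1+\tau m)$, so that $m\langle\tilde x^n\rangle=\tilde m\langle x^n\rangle$. Define
$$\tilde E_n=\bigl\langle(1-\tau\tilde m)x^n+(1+\tau r)y^n-r\log x^n-\tilde m\log y^n\bigr\rangle .$$
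The balance and the two inequalities yield
$$\tilde E_{n+1}-\tilde E_n\le-\tau\langle u^n\tilde y^n\rangle+\tilde m\tau\langle u^n\rangle+r\log(1+\tau m)-\tilde m\log(1+\tau r).$$
The last two terms together are at most $C\tau^2$. For $\tau\le1$, we have $\tilde E_0\le C$ and $\tilde E_N\ge-C$, since $1-\tau\tilde m=(1+\tau m)^{-1}$. Summation proves the bound. ∎

## References

1. A. Autran, *Quadrature-induced local minima in structure-preserving Lotka–Volterra control*, arXiv:2611.20131, 2026.
2. A. Alla and F. Mayer, *Linear error bounds for HJB equations in finite horizon control problems*, arXiv:2602.15215, 2026.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. H. Burchard, E. Deleersnijder and A. Meister, *A high-order conservative Patankar-type discretisation for stiff systems of production–destruction equations*, Appl. Numer. Math. 47, 2003.
5. T. Faulwasser and L. Grüne, *Turnpike properties in optimal control: an overview of discrete-time and continuous-time results*, arXiv:2011.13670, 2020.
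6. B. Grammaticos, T. Tamizhmani and R. Willox, *On unconventional discretisations*, arXiv:2607.19413, 2026.
7. M. Gugat, M. Herty, J. Liu and C. Segala, *The turnpike property for high-dimensional interacting agent systems in discrete time*, arXiv:2404.06134, 2024.
8. J. Harzer, J. De Schutter and M. Diehl, *Integration error regularization in direct optimal control using embedded Runge Kutta methods*, arXiv:2503.12621, 2025.
9. R. Hirota, M. Iwao, A. Ramani, D. Takahashi, B. Grammaticos and Y. Ohta, *From integrability to chaos in a Lotka–Volterra cellular automaton*, Phys. Lett. A 236, 1997.
10. A. Hone and K. Towler, *Non-standard discretization of biological models*, arXiv:1401.4417, 2014.
11. A. Ibañez, *Optimal control of the Lotka–Volterra system: turnpike property and numerical simulations*, J. Biol. Dyn. 11, 2017.
12. V. Jurdjevic and J. P. Quinn, *Controllability and stability*, J. Differential Equations 28, 1978.
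13. C. Lobry, *Controllability of nonlinear systems on compact manifolds*, SIAM J. Control 12, 1974.
14. V. Volterra, *Fluctuations in the abundance of a species considered mathematically*, Nature 118, 1926.
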